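\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\W}{\mathcal W}
\newcommand{\Ex}{\mathcal E}
\newcommand{\hw}{\widehat w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Algorithmic Stability at Low Noise:\\ The Learning Curves of Strongly Convex Empirical Risk Minimization}
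\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization with $L$-Lipschitz, $\lambda$-strongly convex losses in a Hilbert space, when the gradient noise at the population minimizer has size $\sigma\le L$. Stability gives an excess risk of order $L^2\log(1/\delta)/(\lambda n)$, and we determine how far low noise improves this bound. The expected excess risks $t_1,t_2,\ldots$ always satisfy $t_n\le L^2/(\lambda n)$ and $\sum_{m\ge n}t_m^2\le L^2\sigma^2/(\lambda^2n)$. Our main result is a converse: for every sequence satisfying these two inequalities, we construct one problem whose expected excess risk is at least a universal constant times $t_n$ at every sample size $n$. Consequently, the rate $L^2/(\lambda n)$ persists even when $\sigma^2=L^2/n$, a regime in which smooth losses admit the rate $1/n^2$. Most sample sizes have the better rate $L\sigma/(\lambda n)$, but the exceptional sizes can be placed arbitrarily. For bounded noise and $\log(1/\delta)\le n^{1/4}$, we also prove matching upper and lower tail bounds. They show that the factor $\log(1/\delta)$ multiplying $L^2/(\lambda n)$ can be reduced to $\sqrt{1+\log(1/\delta)/\log n}$, apart from a sampling term proportional to $\sigma^2$, and no further.
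\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup
\clearpage

\section{Introduction}\label{sec:introduction}
Empirical risk minimization with a strongly convex loss is the basic example of a stable learning algorithm. Stability bounds its error without reference to the dimension, but in terms of the largest gradient the loss can have. In classical asymptotic statistics, the error depends instead on the gradient noise at the optimal decision, which may be far smaller. We ask how much of this benefit survives when neither smoothness nor a bound on the dimension is available.

Let $\W$ be a nonempty closed convex subset of a real separable Hilbert space $\mathcal H$, and let $Z,Z_1,Z_2,\ldots$ be independent observations with law $\mathrm P$ on $\mathcal Z$. An \emph{$(L,\lambda)$-problem} consists of these objects and a jointly measurable loss $\ell:\W\times\mathcal Z\to\mathbb R$, integrable in $z$, such that each $\ell(\cdot,z)$ is $L$-Lipschitz and $\lambda$-strongly convex on $\W$. Write
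\[
R(w)=\E\,\ell(w,Z),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),
\]
and let $w^\star$ and $\hw_n$ be their unique minimizers. The excess risk is $\Ex_n=R(\hw_n)-R(w^\star)$, and the sequence $(\E\Ex_n)_{n\ge1}$ is the \emph{learning curve}. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

Building on \citet{bousquet2002}, \citet{ssss2009} proved $\E\Ex_n\lesssim L^2/(\lambda n)$. \citet{klochkov2021} obtained a high-probability version with an extra factor $\log n$. That factor was removed by \citet[Corollary~11]{nn2026}, who showed that, for $\delta\le1/e$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\Ex_n\lesssim\frac{L^2\log(1/\delta)}{\lambda n}.
\end{equation}
Scalar mean estimation attains \eqref{eq:source}. In that example, however, the noise is as large as the Lipschitz constant, so it does not tell us which of the two quantities governs the error.

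\subsection{Excess risk in the low-noise regime}
Call a measurable map $\zeta:\mathcal Z\to\mathcal H$ a \emph{noise vector} if $\E\zeta(Z)=0$ and
\begin{equation}\label{eq:noise}
\ell(w,z)\ge\ell(w^\star,z)+\ip{\zeta(z)}{w-w^\star}\qquad\text{for all }w\in\W,\ z\in\mathcal Z.
\end{equation}
For differentiable losses, first-order optimality shows that $\zeta(z)=\nabla\ell(w^\star,z)-\nabla R(w^\star)$ is a noise vector. A problem has \emph{noise variance at most $\sigma^2$} if some noise vector satisfies $\E\|\zeta(Z)\|^2\le\sigma^2$. It has \emph{noise bounded by $\sigma$} if some noise vector satisfies $\|\zeta(z)\|\le\sigma$ for every $z$.

For smooth losses, low noise gives fast rates \citep{zhang2017}. In particular, \citet[Proposition~5]{nn2026} obtain an excess risk of order $\sigma^2/n+1/n^2$ for unconstrained smooth problems, at fixed confidence and fixed structural constants. This is $O(1/n^2)$ when $\sigma^2=O(1/n)$. Without smoothness, Lemma~\ref{lem:basic} below gives the elementary estimate $\E\Ex_n\le L\sigma/(\lambda\sqrt n)$, which improves on stability only when $\sigma^2<L^2/n$. At $\sigma^2=L^2/n$, both bounds exceed the rate $\sigma^2/(\lambda n)$ of mean estimation by a factor $n$.

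\begin{question}\label{q:noise}
Can $L^2$ in \eqref{eq:source} be replaced by $\sigma^2$, or at least by $L\sigma$? More generally, how large can the learning curve of an $(L,\lambda)$-problem with noise variance at most $\sigma^2$ be?
\end{question}

\subsection{Dependence on the confidence level}
For general uniformly $\gamma$-stable algorithms with bounded losses, the stability term $\gamma\log(1/\delta)$ of \citet{nn2026a} is optimal; see \citet{dewasurendra2026} and \citet[Proposition~4]{nn2026}. The former work leaves open whether convexity gives smaller tails. When $\sigma\ll L$, mean estimation only forces a term $\sigma^2\log(1/\delta)/(\lambda n)$, so the remaining part of \eqref{eq:source} could have a different dependence on $\delta$.

\begin{question}\label{q:tail}
For an $(L,\lambda)$-problem with noise bounded by $\sigma$, what is the worst-case $(1-\delta)$-quantile of $\Ex_n$?
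\end{question}

\subsection{Earlier lower bounds for convex losses}
\citet{ssss2009} and \citet{feldman2016} showed that convex empirical minimization can overfit, using directions that are penalized only by observations absent from the sample. The construction closest to ours is that of \citet{burla2026}, who make the unique minimizer of a strongly convex empirical risk move in such a direction. In their example a linear noise term records the sample, and a convex link function decodes it. They obtain excess risk $\Omega(1/(\lambda n^{3/2}))$ on the unit ball of dimension $6n$, for $L=1$ and $n^{-3/2}\le\lambda\le n^{-1/2}$, with a problem that depends on $n$.

We also use directions penalized by absent observations. Our noise, however, is a single random sign of arbitrarily small amplitude, and it does not record the sample. The sample is identified by nonsmooth terms that vanish at $w^\star$.

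\section{Our contribution}\label{sec:results}

\subsection{Main theorems}
Fix $\lambda>0$ and $0<\sigma\le L$. Call a nonnegative sequence $(t_n)_{n\ge1}$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
t_n\le\frac{L^2}{\lambda n}\qquad\text{and}\qquad\sum_{m\ge n}t_m^2\le\frac{L^2\sigma^2}{\lambda^2n}\qquad\text{for every }n\ge1.
\end{equation}

\begin{theorem}\label{thm:curves}
\textup{(a)} The learning curve of every $(L,\lambda)$-problem with noise variance at most $\sigma^2$ is admissible.

\textup{(b)} For every admissible sequence $(t_n)$, there is a single $(L,\lambda)$-problem with noise bounded by $\sigma$ such that
\[
\Pp\{\Ex_n\ge c\,t_n\}\ge\frac1{25}\qquad\text{for every }n\ge1.
\]
\end{theorem}

Part~(b) is the main result. It shows that, up to a universal factor, every upper bound valid for all these learning curves is a consequence of \eqref{eq:admissible}. This answers Question~\ref{q:noise}. The next theorem answers Question~\ref{q:tail} for $\delta=e^{-p}$ in the stated range.

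\begin{theorem}\label{thm:tail}
Let $4\le p\le n^{1/4}$, and set
\[
\Psi=\underbrace{\frac{\sigma^2p}{\lambda n}}_{\text{sampling error}}+\underbrace{\min\left\{\frac{L\sigma}{\lambda}\sqrt{\frac pn},\ \frac{L^2}{\lambda n}\sqrt{1+\frac p{\log n}}\right\}}_{\text{stability error}}.
\]
\textup{(a)} Every $(L,\lambda)$-problem with noise bounded by $\sigma$ satisfies $\Pp\{\Ex_n>C\Psi\}\le e^{-p}$.

\textup{(b)} Some such problem, depending on $n$ and $p$, satisfies $\Pp\{\Ex_n\ge c\Psi\}\ge e^{-p}$.
\end{theorem}

The lower bounds also apply under the empirical quadratic growth assumption of \citet{nn2026}, which is weaker than strong convexity. The upper bounds use convexity, and we do not claim them in that setting. The dimension in our constructions is unrestricted, and the constants are not optimized.

\subsection{Statistical consequences}
\begin{corollary}\label{cor:peaks}
Consider all $(L,\lambda)$-problems with noise variance at most $\sigma^2$.
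\begin{enumerate}
\item[\textup{(i)}] For every set $\mathcal M\subseteq\{n,\ldots,2n-1\}$ of $W\ge1$ sample sizes,
\[
\sup_{\mathrm{problems}}\ \min_{m\in\mathcal M}\E\Ex_m\asymp\min\left\{\frac{L^2}{\lambda n},\ \frac{L\sigma}{\lambda\sqrt{nW}}\right\}.
\]
\item[\textup{(ii)}] Every problem satisfies $\liminf_n n\,\E\Ex_n\le L\sigma/\lambda$. One problem satisfies both
\[
\inf_n n\,\E\Ex_n\gtrsim\frac{L\sigma}\lambda\qquad\text{and}\qquad\limsup_n n\,\E\Ex_n\gtrsim\frac{L^2}\lambda.
\]
\end{enumerate}
\end{corollary}

\paragraph{A prescribed sample size.}
With $W=1$, the worst-case rate is $L^2/(\lambda n)$ throughout $\sigma^2\ge L^2/n$. At fixed confidence, \eqref{eq:source} therefore admits no improvement in this range. In particular, the low-noise rate $1/n^2$ for smooth losses fails by a factor $n$ for Lipschitz losses.

\paragraph{Most sample sizes.}
With $W=n$, the rate is $L\sigma/(\lambda n)$. The rate $L^2/(\lambda n)$ can occur at no more than $O(n\sigma^2/L^2)$ sample sizes between $n$ and $2n$, and these can be placed arbitrarily. When $\sigma^2=L^2/n$, a learning curve can have a peak of order $\sqrt n$ times its median value on this range. By~(ii), peaks can recur forever in one fixed problem, however small its noise. Averaging removes them: convexity, Cauchy--Schwarz and Theorem~\ref{thm:curves}(a) bound the expected excess risk of $n^{-1}\sum_{m=n}^{2n-1}\hw_m$ by $L\sigma/(\lambda n)$ for every $n$.

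\paragraph{High confidence.}
For $\sigma^2\ge L^2/n$, Theorem~\ref{thm:tail} gives the worst-case quantile
\begin{equation}\label{eq:quantile}
\frac{\sigma^2\log(1/\delta)}{\lambda n}+\frac{L^2}{\lambda n}\sqrt{1+\frac{\log(1/\delta)}{\log n}}.
\end{equation}
This recovers \eqref{eq:source} when $\sigma\asymp L$. The second term keeps the order $L^2/(\lambda n)$ for all polynomially small $\delta$, but its growth for smaller $\delta$ is unavoidable.

\subsection{Proof outline and organization}
The proof of Theorem~\ref{thm:curves}(b) has three steps.

\paragraph{Step 1: Assign a vertex to each sample.}
Each observation carries a label. The domain has a vertex for each set $T$ of labels, and an observation penalizes the distance to the convex hull of the origin and the vertices containing its label. We want the sample $T$ to select its own vertex. The obstacle is that an average of many other vertices has a smaller norm. We construct tensor products of planar unit vectors for which the observations in $T\setminus T'$ together outweigh the gain from moving toward $T'$.

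\paragraph{Step 2: Treat different sample sizes together.}
No observation in $T$ penalizes a superset of $T$. We therefore give each vertex a cost that increases with its cardinality, at a rate determined by $t_m^2$. This cost in turn makes subsets attractive. A maximal-function argument chooses the scales of the tensor vectors so that both effects are controlled without a logarithmic loss.

\paragraph{Step 3: Move the minimizer with one-dimensional noise.}
The second condition in \eqref{eq:admissible} bounds the total cost. It is exactly what allows an empirical noise of order $\sigma/\sqrt n$ to move the minimizer from the origin to a vertex.

\paragraph{Organization of the paper.}
Section~\ref{sec:preliminaries} collects elementary facts. Section~\ref{sec:curves} proves Theorem~\ref{thm:curves} and Corollary~\ref{cor:peaks}. Section~\ref{sec:tail} proves Theorem~\ref{thm:tail}. Its lower bound restricts Step~1 to an error-correcting code, and its upper bound rests on recovering $\hw_n$ from a sample mixed with additional observations.

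\section{Preliminaries}\label{sec:preliminaries}

\subsection{Normalization}\label{subsec:normalization}
For $a,b>0$, the loss $b\,\ell(aw,z)$ on $\W/a$ has parameters $(abL,a^2b\lambda,ab\sigma)$ and excess risk $b\,\Ex_n$. \emph{In all proofs we therefore take $L=\lambda=1$ and $0<\sigma\le1$.} For the lower bounds, it suffices to construct a $(K,1)$-problem with noise bounded by $K\sigma$ for a universal $K$, and then to take $a=K$ and $b=K^{-2}$.

\subsection{Facts about convex losses}
Subgradients are taken relative to $\W$, as in \eqref{eq:noise}. If $f$ is $1$-strongly convex and $g$ is a subgradient at $u$, then
\begin{equation}\label{eq:strong}
f(w)\ge f(u)+\ip g{w-u}+\tfrac12\|w-u\|^2\qquad\text{for all }w\in\W.
\end{equation}
At a minimizer we may take $g=0$. We identify minimizers through two observations.
\begin{enumerate}
\item[(C1)] If $g$ is a subgradient of $R_n$ at $u$, and $\ip g{u'-u}\ge0$ for all $u'$ in a set whose closed convex hull is $\W$, then $\hw_n=u$.
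\item[(C2)] If $u\in\W'\subseteq\W$, $\|h\|\le1$, and $h$ is orthogonal to every element of $\W'$, then $h$ is a subgradient of $\dist(\cdot,\W')$ at $u$. Indeed, $\ip h{w-u}=\ip h{w-w'}\le\|w-w'\|$ for every $w'\in\W'$.
\end{enumerate}

Given a noise vector, put $\bar\zeta_n=n^{-1}\sum_{i=1}^n\zeta(Z_i)$ and
\[
\phi(w,z)=\ell(w,z)-\ell(w^\star,z)-\ip{\zeta(z)}{w-w^\star}.
\]
The function $\phi$ is nonnegative and convex in $w$, and $\E\phi(w,Z)=R(w)-R(w^\star)$.

\begin{lemma}\label{lem:basic}
We have $\Ex_n\le\|\hw_n-w^\star\|\le\|\bar\zeta_n\|$. Moreover, $n^{-1}\sum_{i=1}^n\phi(\hw_n,Z_i)$ and $R_n(w^\star)-R_n(\hw_n)$ both lie in $[0,\|\bar\zeta_n\|^2/2]$.
\end{lemma}
\begin{proof}
Let $r=\|\hw_n-w^\star\|$. Then $\Ex_n\le r$ by Lipschitz continuity. By \eqref{eq:strong}, each of the two quantities is at least $r^2/2$. Their sum is $-\ip{\bar\zeta_n}{\hw_n-w^\star}\le r\|\bar\zeta_n\|$. Hence $r\le\|\bar\zeta_n\|$, and each is at most $r\|\bar\zeta_n\|-r^2/2\le\|\bar\zeta_n\|^2/2$.
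\end{proof}

\subsection{Estimates for independent sums}
Let $\bar\varepsilon_m$ be the average of $m$ independent Rademacher signs. For integers $1\le k\le m$,
\begin{equation}\label{eq:signs}
\Pp\Big\{\bar\varepsilon_m\ge\frac1{\sqrt{2m}}\Big\}\ge\frac1{24},\qquad
\Pp\Big\{\bar\varepsilon_m\ge\frac12\sqrt{\frac km}\Big\}\ge24^{-k},\qquad
\Pp\Big\{\bar\varepsilon_m>\frac4{\sqrt m}\Big\}\le e^{-8}.
\end{equation}
The first two estimates are in \citet[proof of Corollary~4]{nn2026}, and the third is Hoeffding's inequality. If $\|\zeta\|\le\sigma$, then $(\E\|\bar\zeta_n\|^q)^{1/q}\le2\sigma\sqrt{q/n}$ for $q\ge2$ \citep[Lemma~1]{nn2026}. Markov's inequality with $q=2p$ gives, for $p\ge1$,
\begin{equation}\label{eq:noise-tail}
\Pp\big\{\|\bar\zeta_n\|>8\sigma\sqrt{p/n}\big\}\le e^{-2p}.
\end{equation}

\section{Proof of Theorem~\ref{thm:curves} and its consequences}\label{sec:curves}

\subsection{Learning curves are admissible}
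The expected empirical optimum is nondecreasing in the sample size \citep{mak1999}. Under strong convexity, its increments control the excess risk.

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:curves}(a)}]
Let $r_n=\|\hw_{n+1}-\hw_n\|$ and $o_n=R(w^\star)-\E R_n(\hw_n)$. Lemma~\ref{lem:basic} gives $0\le o_n\le\sigma^2/(2n)$. By symmetry, $\E\,\ell(\hw_{n+1},Z_i)=R(w^\star)-o_{n+1}$ for every $i\le n+1$. Since $Z_{n+1}$ is independent of $\hw_n$,
\[
\E\Ex_n\le\E\big[\ell(\hw_n,Z_{n+1})-\ell(\hw_{n+1},Z_{n+1})\big]\le\E r_n.
\]
By \eqref{eq:strong},
\[
R_n(\hw_{n+1})-R_n(\hw_n)\ge r_n^2/2,\qquad R_{n+1}(\hw_n)-R_{n+1}(\hw_{n+1})\ge r_n^2/2.
\]
Adding these inequalities with weights $n$ and $n+1$ gives $r_n\ge nr_n^2$, so $\E\Ex_n\le1/n$. The expectation of the first inequality is $o_n-o_{n+1}\ge\E r_n^2/2$. Therefore
\[
\sum_{m\ge n}(\E\Ex_m)^2\le\sum_{m\ge n}\E r_m^2\le2o_n\le\frac{\sigma^2}n.\qedhere
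\]
\end{proof}

\subsection{Vectors that detect missing observations}
The next lemma provides vectors whose inner products detect an element of $T$ missing from $T'$. Systems of this kind appear as feasible solutions of the adversary program in quantum query complexity \citep{lee2011}. The integral that produces the factor $1/\Delta$ below is the one in the formula of \citet{owen1972} for the Shapley value.

\begin{lemma}\label{lem:vectors}
Let $N\ge1$. There are vectors $a_{T,d}$ and $b_{T,x,d}$ in a separable Hilbert space, indexed by $T\subseteq[N]$, $x\in T$ and integers $d\ge0$, with $\|a_{T,d}\|^2=d$ and $\|b_{T,x,d}\|\le1$, such that the following hold with $\Delta=|T\triangle T'|$.
\begin{enumerate}
\item[\textup{(i)}] $\ip{a_{T,d}}{a_{T',d'}}\ge(\min\{d,d'\}-\Delta/2)_+$.
\item[\textup{(ii)}] $\ip{b_{T,x,d}}{a_{T',d'}}\ge0$, with equality if $x\in T'$.
\item[\textup{(iii)}] If $x\in T\setminus T'$ and $d/2\le d'\le2d$, then $\ip{b_{T,x,d}}{a_{T',d'}}\ge\min\{d,\Delta\}/(6\Delta)$.
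\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, let $\alpha_T(\theta)\in(\mathbb R^2)^{\otimes N}$ have factor $(\cos\theta,\sin\theta)$ in each position of $T$ and factor $(1,0)$ elsewhere. Obtain $\beta_{T,x}(\theta)$ by replacing the factor in position $x$ with $(\sin\theta,-\cos\theta)$. These are unit vectors, and
\[
\ip{\alpha_T(\theta)}{\alpha_{T'}(\theta)}=\cos^\Delta\theta,\qquad
\ip{\beta_{T,x}(\theta)}{\alpha_{T'}(\theta)}=
\begin{cases}0,&x\in T',\\ \sin\theta\cos^{\Delta-1}\theta,&x\notin T'.\end{cases}
\]
In $L_2([0,1];(\mathbb R^2)^{\otimes N})$, set $a_{T,0}=b_{T,x,0}=0$ and, for $d\ge1$,
\[
a_{T,d}(\theta)=d^{3/4}\mathbf1_{\{\theta\le d^{-1/2}\}}\alpha_T(\theta),\qquad
b_{T,x,d}(\theta)=d^{1/4}\mathbf1_{\{\theta\le d^{-1/2}\}}\beta_{T,x}(\theta).
\]
The norm bounds and (ii) follow, and (i) and (iii) are trivial if $dd'=0$. Otherwise let $D=\max\{d,d'\}$.

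For $\theta\le D^{-1/2}$ we have $\cos^\Delta\theta\ge(1-\Delta/(2D))_+$. Since $(dd')^{3/4}D^{-1/2}\ge\min\{d,d'\}$, integration gives (i). In (iii), the inner product equals
\[
d^{1/4}(d')^{3/4}\,\frac{1-\cos^\Delta(D^{-1/2})}{\Delta}.
\]
Here $d^{1/4}(d')^{3/4}\ge D/2$. Also $\cos\theta\le e^{-\theta^2/2}$ on $[0,1]$, so the numerator is at least $1-e^{-\Delta/(2D)}\ge\frac13\min\{1,\Delta/D\}$. The inner product is thus at least $\min\{D,\Delta\}/(6\Delta)$.
\end{proof}

\subsection{Scales adapted to a prescribed sequence}
Let $\mu:\mathbb Z\to[0,1]$ have finite support. It will be a rescaled piece of the sequence $(t_m^2)$. An interval means a finite set $I$ of consecutive integers, and $\mu(I)=\sum_{j\in I}\mu(j)$. For integers $k\ge0$ and $j$, define
\[
d_k(j)=\max_{I\ni j}\big(\lfloor4^k\mu(I)\rfloor-|I|\big)_+,\qquad
\nu(j)=\mu(j)+\sum_{k\ge1}8^{-k}\mathbf1_{\{d_k(j)\ge1\}},\qquad
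\pi(j)=\sum_{l<j}\nu(l).
\]
Note that $d_0=0$, because $\mu\le1$. The number $d_k(j)$ measures how deep $j$ lies in a level set of the maximal function of $\mu$. The following proof uses the covering argument behind the Hardy--Littlewood inequality.

\begin{lemma}\label{lem:scales}
We have $|d_k(j+1)-d_k(j)|\le1$, $\sum_{k\ge1}8^{-k}d_k(j)\le\mu(\mathbb Z)$ and $\nu(\mathbb Z)\le3\mu(\mathbb Z)$. If $j$ is an endpoint of an interval $J$, then
\begin{equation}\label{eq:scales}
\mu(j)+\sum_{k\ge1}8^{-k}\min\{d_k(j),|J|\}\ \le\ \nu(J)\ \le\ 60|J|\sum_{k:\,d_k(j)\ge2|J|}4^{-k}.
\end{equation}
\end{lemma}
\begin{proof}
Extending an interval by one point proves the first claim. The second follows from $d_k(j)\le4^k\mu(\mathbb Z)$.

Call an interval $k$-heavy if $|I|\le4^k\mu(I)$. There are finitely many such intervals, and each point with $d_k\ge1$ lies in one. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence
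\begin{equation}\label{eq:cover}
|O|\le2\cdot4^k\mu(O)\qquad\text{for every union $O$ of $k$-heavy intervals.}
\end{equation}
Summing with weights $8^{-k}$ gives $\nu(\mathbb Z)\le3\mu(\mathbb Z)$.

By the first claim, $d_k\ge1$ at the $\min\{d_k(j),|J|\}$ points of $J$ nearest to $j$. This proves the left inequality in \eqref{eq:scales}.

For the right inequality, assume $\mu\ne0$, so that $d_k(j)\to\infty$ as $k\to\infty$. Let $k_0+1\ge1$ be the least $k$ with $d_k(j)\ge2|J|$. Then
\begin{equation}\label{eq:stopping}
\mu(I)\le4^{-k_0}(|I|+2|J|)\qquad\text{for every interval }I\ni j.
\end{equation}
In particular, $\mu(J)\le3\cdot4^{-k_0}|J|$. If $1\le k<k_0$ and a $k$-heavy interval $I$ meets $J$, then \eqref{eq:stopping} gives
\[
|I|\le4^k\mu(I\cup J)\le\tfrac14(|I|+3|J|).
\]
Thus $|I|\le|J|$, and $I$ lies in the interval of length $3|J|$ concentric with $J$. By \eqref{eq:stopping}, that interval has mass at most $5\cdot4^{-k_0}|J|$. By \eqref{eq:cover}, at most $10\cdot4^{k-k_0}|J|$ points of $J$ have $d_k\ge1$. The indices $k<k_0$ therefore contribute at most $10\cdot4^{-k_0}|J|$ to $\nu(J)$. The indices $k\ge k_0$ contribute at most $2\cdot8^{-k_0}|J|$. Altogether, $\nu(J)\le15\cdot4^{-k_0}|J|=60\cdot4^{-(k_0+1)}|J|$.
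\end{proof}

Take an orthogonal copy of the space of Lemma~\ref{lem:vectors} for each $k\ge1$, together with further orthonormal vectors $e_T$, $T\subseteq[N]$. Define
\begin{equation}\label{eq:vh}
v_T=\sqrt{\mu(|T|)}\,e_T\oplus\bigoplus_{k\ge1}8^{-k/2}a_{T,d_k(|T|)},\qquad
h_{T,x}=0\oplus\bigoplus_{k\ge1}2^{-k/2}b_{T,x,d_k(|T|)}.
\end{equation}
By Lemmas~\ref{lem:vectors} and~\ref{lem:scales}, $\|v_T\|^2\le2\mu(\mathbb Z)$ and $\|h_{T,x}\|\le1$. Moreover, $\ip{h_{T,x}}{v_{T'}}\ge0$, with equality when $x\in T'$. The next inequality will serve as the optimality condition for the empirical minimizer.

\begin{proposition}\label{prop:certificate}
Let $K_0=30000$. For all distinct $T,T'\subseteq[N]$ and every $\kappa\in[3,7]$,
\[
\ip{v_T}{v_T-v_{T'}}\le\kappa\big(\pi(|T'|)-\pi(|T|)\big)+K_0\sum_{x\in T}\ip{h_{T,x}}{v_{T'}}.
\]
\end{proposition}
\begin{proof}
Write $j=|T|$, $j'=|T'|$ and $\Delta=|T\triangle T'|\ge1$. Let $\Gamma$ denote the left-hand side and $H\ge0$ the last sum. Since $|d_k(j)-d_k(j')|\le|j-j'|\le\Delta$, Lemma~\ref{lem:vectors}(i) gives
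\begin{equation}\label{eq:Gamma}
\Gamma\le\mu(j)+\frac32\sum_{k\ge1}8^{-k}\min\{d_k(j),\Delta\}.
\end{equation}

Suppose first that $|T\setminus T'|<\Delta/4$. Then $j'-j=\Delta-2|T\setminus T'|>\Delta/2$. For $J=\{j,\ldots,j'-1\}$ we have $\Delta\le2|J|$, so \eqref{eq:Gamma} and \eqref{eq:scales} give $\Gamma\le3\nu(J)=3(\pi(j')-\pi(j))$. This proves the claim in this case.

Suppose next that $|T\setminus T'|\ge\Delta/4$. Let $J$ be the interval with endpoints $j$ and $j'$, so that $|J|\le\Delta+1\le2\Delta$. Set
\[
\mathcal K=\{k:d_k(j)\ge2|J|\},\qquad\Sigma=\sum_{k\in\mathcal K}4^{-k}\min\{d_k(j),\Delta\}.
\]
For $k\in\mathcal K$ we have $|d_k(j')-d_k(j)|\le d_k(j)/2$. Applying Lemma~\ref{lem:vectors}(iii) to these $k$ and to each $x\in T\setminus T'$ gives $H\ge\Sigma/24$. Each minimum in $\Sigma$ is at least $|J|/2$, so the right inequality in \eqref{eq:scales} gives $\nu(J)\le120\Sigma$.

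For $k\notin\mathcal K$ we have $d_k(j)\le2\min\{d_k(j),|J|\}$. Hence \eqref{eq:Gamma} and the left inequality in \eqref{eq:scales} give $\Gamma\le3\nu(J)+\frac32\Sigma$. Finally, $|\pi(j')-\pi(j)|\le\nu(J)$, and therefore
\[
\Gamma-\kappa\big(\pi(j')-\pi(j)\big)\le10\nu(J)+\tfrac32\Sigma\le1202\,\Sigma\le K_0H.\qedhere
\]
\end{proof}

\subsection{One problem for all sample sizes}
\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:curves}(b)}]
Let $(t_m)$ be admissible. Divide the sample sizes into blocks $\{n,\ldots,2n-1\}$ with $n=2^q$, $q\ge0$. We first treat the blocks for which $q$ lies in one residue class modulo $16$. Let $\mathcal N$ be the corresponding set of values of $n$.

\paragraph{The domain.}
For $n\in\mathcal N$, let $N_n=100n^2$, and put $\mu_n(j)=(nt_j)^2$ for $n\le j<2n$ and $\mu_n(j)=0$ otherwise. Admissibility gives $\mu_n\le1$ and $\mu_n(\mathbb Z)\le n\sigma^2$. Let $\pi_n$, $v^n_T$, $h^n_{T,x}$ and $e^n_T$ be the objects constructed above from $\mu_n$ and $N_n$. Place the vectors for different $n$ in mutually orthogonal spaces, and add two further orthonormal vectors $f_1,f_2$. With $s_n=\sigma/\sqrt n\le1$, define
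\[
u^n_T=\frac1nv^n_T+s_nf_1+y^n_Tf_2,\qquad y^n_T=s_n^2+\frac{\pi_n(|T|)}{n^2},\qquad T\subseteq[N_n].
\]
Lemma~\ref{lem:scales} gives
\begin{equation}\label{eq:sizes}
\|v^n_T/n\|^2\le2s_n^2,\qquad s_n^2\le y^n_T\le4s_n^2,\qquad\|u^n_T\|\le5.
\end{equation}
Let $\W$ be the closed convex hull of $0$ and all the vectors $u^n_T$.

\paragraph{The loss.}
An observation is $z=(\varepsilon,(x_n)_n)$, where $\varepsilon$ is a Rademacher sign, the label $x_n$ is uniform on $[N_n]$, and all these variables are independent. Let $\W_z$ be the closed convex hull of $0$ and those $u^n_T$ for which $x_n\in T$. Define
\begin{equation}\label{eq:loss}
\ell(w,z)=\tfrac12\|w\|^2+2K_0\dist(w,\W_z)+3\ip w{f_2}-124\,\sigma\varepsilon\ip w{f_1}.
\end{equation}
The distance is a countable infimum over rational convex combinations, so the loss is jointly measurable. It is $1$-strongly convex and $(2K_0+132)$-Lipschitz on $\W$. Its first three terms are nonnegative on $\W$ and vanish at $0$. Thus $w^\star=0$, $R(w^\star)=0$, and $-124\sigma\varepsilon f_1$ is a noise vector.

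Let $|T|=m$ with $n\le m<2n$. If $x_n\notin T$, which has probability at least $1/2$, then $e^n_T$ is orthogonal to $\W_z$. In that case $\dist(u^n_T,\W_z)\ge\ip{u^n_T}{e^n_T}=t_m$. Hence
\begin{equation}\label{eq:risk}
R(u^n_T)-R(w^\star)\ge t_m.
\end{equation}

\paragraph{The empirical minimizer.}
Fix $n\in\mathcal N$ and a sample size $m$ with $n\le m<2n$. Consider the event that the $m$ observed labels in $[N_n]$ are distinct and that $1/\sqrt{2m}\le\bar\varepsilon_m\le4/\sqrt m$. By \eqref{eq:signs}, its probability is at least $\frac{49}{50}(\frac1{24}-e^{-8})\ge\frac1{25}$. On this event, let $T$ be the set of these labels, and put $u=u^n_T$ and $\eta=124\sigma\bar\varepsilon_m$. Then
\begin{equation}\label{eq:force}
62s_n\le\eta\le496s_n.
\end{equation}
We claim that $\hw_m=u$.

If $z$ is a training observation with $x_n=x$, then $u\in\W_z$, and $h^n_{T,x}$ is orthogonal to $\W_z$. By (C2), the vector
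\[
g=u+3f_2-\eta f_1+\frac{2K_0}m\sum_{x\in T}h^n_{T,x}
\]
is a subgradient of $R_m$ at $u$. Put $\kappa=3+y^n_T\in[3,7]$. We check (C1) for each type of vertex.

For $T'\ne T$ in the same block, Proposition~\ref{prop:certificate} and $m\le2n$ give
\[
n^2\ip g{u^n_{T'}-u}=-\ip{v^n_T}{v^n_T-v^n_{T'}}+\kappa\big(\pi_n(|T'|)-\pi_n(|T|)\big)+\frac{2nK_0}m\sum_{x\in T}\ip{h^n_{T,x}}{v^n_{T'}}\ge0.
\]
For the origin, \eqref{eq:sizes} and \eqref{eq:force} give
\[
\ip gu=\|v^n_T/n\|^2+s_n^2+\kappa y^n_T-\eta s_n\le31s_n^2-\eta s_n\le-\eta s_n/2<0.
\]
For a vertex $u'=u^{n'}_{T'}$ with $n'\ne n$, orthogonality of the blocks gives
\[
\ip g{u'}=s_ns_{n'}+\kappa y^{n'}_{T'}-\eta s_{n'}\ge s_{n'}(3s_{n'}-\eta).
\]
If $n'>n$, then $s_{n'}\le s_n/256$, and the right-hand side is at least $-\eta s_n/2$. If $n'<n$, then $3s_{n'}\ge768s_n>\eta$, and it is positive. In both cases $\ip g{u'}\ge\ip gu$. Thus $\hw_m=u$, and \eqref{eq:risk} gives $\Ex_m\ge t_m$.

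\paragraph{Combining the residue classes.}
Take the product of the sixteen domains and the sum of the sixteen losses, with one common sign $\varepsilon$. The resulting loss is $1$-strongly convex, and its Lipschitz and noise bounds are four times those above. Minimization separates over the factors, and their nonnegative excess risks add. Hence $\Pp\{\Ex_m\ge t_m\}\ge1/25$ for every $m\ge1$. The rescaling of Section~\ref{subsec:normalization} completes the proof.
\end{proof}

\subsection{Consequences for learning curves}
\begin{proof}[\textnormal{\bfseries Proof of Corollary~\ref{cor:peaks}}]
The upper bound in (i) follows from \eqref{eq:admissible}. For the lower bound, the sequence equal to $\frac12\min\{1/n,\sigma/\sqrt{nW}\}$ on $\mathcal M$ and to zero elsewhere is admissible.

For (ii), if $\E\Ex_m\ge a/m$ for all large $m$, then $\sum_{m\ge n}(\E\Ex_m)^2\ge a^2/n$ for large $n$, so $a\le\sigma$. For the example, set $t_m=1/(2m)$ when $m$ is a power of two with $m\ge\sigma^{-2}$, and $t_m=\sigma/(2m)$ otherwise. At the former indices, $t_m^2\le\sigma^2/(4m)$. Each type of index therefore contributes at most $\sigma^2/(2n)$ to $\sum_{m\ge n}t_m^2$, and the sequence is admissible.
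\end{proof}

\section{Sharp dependence on the confidence level}\label{sec:tail}

\subsection{A lower bound from codes}
Keeping only well-separated sets $T$ makes the bad event rarer, but allows larger vertices.

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:tail}(b)}]
The assumption on $p$ gives $n\ge256$. By \eqref{eq:signs} with $k=\lfloor p/4\rfloor\ge p/8$, the event $E=\{\bar\varepsilon_n\ge\frac16\sqrt{p/n}\}$ has probability at least $e^{-4p/5}$. It suffices to attain each term of $\Psi$ separately.

For the sampling term, take $\ell(w,\varepsilon)=w^2/2-\sigma\varepsilon w$ on $[-1,1]$. Then $\Ex_n=\sigma^2\bar\varepsilon_n^2/2\ge\sigma^2p/(72n)$ on $E$.

For the stability term, set
\[
N=100n^2,\qquad d=1+\Big\lfloor\frac p{40\log n}\Big\rfloor,\qquad\rho=\min\Big\{\sigma\sqrt{\frac pn},\ \frac{\sqrt d}n\Big\}.
\]
Let $\mathcal C$ be a maximal family of $n$-subsets of $[N]$ such that $|T\setminus T'|\ge d$ for distinct members. At most $(nN)^{d-1}\le n^{4(d-1)}\le e^{p/10}$ sets can be obtained from a given set by fewer than $d$ replacements. By maximality, $\mathcal C$ contains at least a fraction $e^{-p/10}$ of all $n$-subsets.

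Add orthonormal vectors $f$ and $e_T$ to the space of Lemma~\ref{lem:vectors}, and put
\[
u_T=\rho\big(d^{-1/2}a_{T,d}+e_T+f\big),\qquad T\in\mathcal C.
\]
Let $\W$ be the convex hull of $0$ and these vectors. Let $z=(\varepsilon,x)$ be uniform on $\{-1,1\}\times[N]$, and let $\W_z$ be the convex hull of $0$ and the $u_T$ with $x\in T$. Define
\[
\ell(w,z)=\tfrac12\|w\|^2+24\dist(w,\W_z)-18\,\sigma\varepsilon\ip wf.
\]
This is a $(44,1)$-problem with $w^\star=0$ and noise bounded by $18\sigma$. As in \eqref{eq:risk}, $R(u_T)-R(w^\star)\ge\rho$.

The observed labels are distinct with probability at least $199/200\ge e^{-p/10}$. Hence, with probability at least $e^{-p}$, the event $E$ occurs and the labels form a set $T\in\mathcal C$. Then $\eta=18\sigma\bar\varepsilon_n\ge3\rho$, and by (C2),
\[
g=u_T-\eta f+\frac{24}n\sum_{x\in T}b_{T,x,d}
\]
is a subgradient of $R_n$ at $u_T$. We have $\ip g{u_T}=3\rho^2-\eta\rho\le0$. For $T'\in\mathcal C\setminus\{T\}$, we have $|T\setminus T'|=|T\triangle T'|/2\ge d$, so Lemma~\ref{lem:vectors} gives
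\[
\ip g{u_{T'}-u_T}\ge-2\rho^2+\frac{24}n\cdot\frac{\rho\sqrt d}{12}\ge0.
\]
By (C1), $\hw_n=u_T$, and thus $\Ex_n\ge\rho$. Since $d\ge(1+p/\log n)/41$, rescaling proves the claim.
\end{proof}

\begin{remark}
Take $p=4$, so that $d=1$, and choose $\sigma$ so that $\rho=\min\{D/2,1/n\}$ for a given $D\le1$. Adding $44\dist(w,\W)$ to the loss extends the problem to the ball of radius $D$ without changing its minimizers. After rescaling, this gives $1$-Lipschitz, $\lambda$-strongly convex problems on the unit ball with $\E\Ex_n\gtrsim\min\{1,1/(\lambda n)\}$ for all $\lambda\le c$ and $n\ge256$. This is the order asked for by \citet{burla2026}. Our dimension is not linear in $n$, so the version of their question in linear dimension is not settled here.
\end{remark}

\subsection{Recovering the minimizer from an enlarged sample}
Fix a jointly measurable subgradient $g(w,z)$ of $\ell(\cdot,z)$ with $\|g(w,z)\|\le1$. For example, take the subgradient of least norm of the convex Lipschitz extension $w\mapsto\inf_{v\in\W}\{\ell(v,z)+\|w-v\|\}$. It is measurable as the pointwise limit of the gradients of the Moreau envelopes. Define
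\[
B(w,v,z)=\ell(w,z)-\ell(v,z)-\ip{g(v,z)}{w-v}.
\]
This function is $2$-Lipschitz in $w$ and satisfies $\frac12\|w-v\|^2\le B(w,v,z)\le2\|w-v\|$. In particular, $\W$ is bounded.

Adding $r$ observations can move the minimizer by order $r/n$. The next lemma shows that the original minimizer can nevertheless be estimated within order $\sqrt r/n$, without knowing which $r$ observations were added. It assumes no independence.

\begin{lemma}\label{lem:recovery}
Let $Y_1,\ldots,Y_{n+2r}$ be random observations whose joint law is invariant under permutations of the last $2r$. Let $\hw$ be the empirical minimizer of the first $n$. For $0\le j\le2r$, let $\mathcal G_j$ be generated by the functions of $(Y_1,\ldots,Y_{n+2r})$ that are symmetric in the first $n+j$ arguments. Set $\bar w_j=\E[\hw\mid\mathcal G_j]$ and $V_j=\E\|\hw-\bar w_j\|^2$. Then $V_r\le4r/n^2$ and, for $1\le j\le2r$,
\begin{equation}\label{eq:recovery}
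\frac n2V_j+\E\sum_{i\le n}B(\hw,\bar w_j,Y_i)\le j\sqrt{V_j-V_{j-1}}.
\end{equation}
\end{lemma}
\begin{proof}
The $\sigma$-fields $\mathcal G_j$ decrease, so $V_j-V_{j-1}=\E\|\bar w_{j-1}-\bar w_j\|^2$. By optimality of $\hw$ and \eqref{eq:strong},
\[
\frac n2\|\hw-\bar w_j\|^2+\sum_{i\le n}B(\hw,\bar w_j,Y_i)\le-\sum_{i\le n}\ip{g(\bar w_j,Y_i)}{\hw-\bar w_j}.
\]
The vector $\sum_{i\le n+j}g(\bar w_j,Y_i)$ is $\mathcal G_j$-measurable, so its inner product with $\hw-\bar w_j$ has mean zero. The mean of the right-hand side is therefore
\[
\sum_{i=n+1}^{n+j}\E\ip{g(\bar w_j,Y_i)}{\hw-\bar w_j}=j\,\E\ip{g(\bar w_j,Y_{n+j})}{\bar w_{j-1}-\bar w_j}.
\]
Here we exchanged $Y_i$ with $Y_{n+j}$ and conditioned on $\mathcal G_{j-1}$, with respect to which $\bar w_j$ and $Y_{n+j}$ are measurable. Cauchy--Schwarz proves \eqref{eq:recovery}.

The left-hand side of \eqref{eq:recovery} is at least $nV_j$. If $V_r>0$, it follows for $r<j\le2r$ that
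\[
\frac1{V_{j-1}}-\frac1{V_j}\ge\frac{V_j-V_{j-1}}{V_j^2}\ge\frac{n^2}{4r^2}.
\]
Summing over these $j$ gives $1/V_r\ge n^2/(4r)$.
\end{proof}

If omitted observations have much larger losses than training observations, an estimate of the minimizer identifies some of them. Counting then shows that such splits of the data are rare.

\begin{lemma}\label{lem:counting}
Let $1\le r\le j\le n$. Fix $n+j$ observations and $2$-Lipschitz functions $\psi_i:\W\to[0,\infty)$, $i\in[n+j]$. For a $j$-subset $I$ of $[n+j]$, let $w_I$ be the empirical minimizer of the observations outside $I$. The fraction of sets $I$ satisfying
\begin{equation}\label{eq:bad}
\sum_{i\in I}\psi_i(w_I)-\sum_{i\notin I}\psi_i(w_I)>\sqrt r\left(\frac{12j}n+4\sqrt j\,\max_i\psi_i(w_I)\right)
\end{equation}
is at most $2j\big(j^{3/2}/(2n\sqrt r)\big)^r$.
\end{lemma}
\begin{proof}
Put $\tau=12\sqrt r/n$. For $I$ satisfying \eqref{eq:bad}, there is a level $s=s(I)\ge0$ such that the set $I_+=\{i\in I:\psi_i(w_I)>s+\tau\}$ satisfies
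\begin{equation}\label{eq:level}
|I_+|>\#\{i\notin I:\psi_i(w_I)>s\}+4\sqrt{jr}.
\end{equation}
Otherwise, integrating the reverse inequality over $0\le s\le\max_i\psi_i(w_I)$ would contradict \eqref{eq:bad}. Fix one such level for each $I$. Let $\mathcal A_m$ be the family of these sets $I$ with $|I_+|=m$. Only values with $4r\le4\sqrt{jr}<m\le j$ occur.

Fix $m$ with $\mathcal A_m\ne\varnothing$. Draw $I$ uniformly from $\mathcal A_m$, and then draw $i_1,\ldots,i_{2r}$ uniformly without replacement from $I_+$. Apply Lemma~\ref{lem:recovery}, with indices in the role of observations, to the complement of $I$ followed by $i_1,\ldots,i_{2r}$. It gives a point $\bar w$, determined by
\[
U=([n+j]\setminus I)\cup\{i_1,\ldots,i_r\}\qquad\text{and}\qquad(i_{r+1},\ldots,i_{2r}),
\]
with $\E\|w_I-\bar w\|^2\le4r/n^2$. Call the outcome successful if $\|w_I-\bar w\|\le3\sqrt r/n$. By Markov's inequality, success has probability at least $1/2$.

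On success, $|\psi_i(\bar w)-\psi_i(w_I)|\le\tau/2$ for every $i$. The set $\{i\in U:\psi_i(\bar w)>s+\tau/2\}$ then contains $i_1,\ldots,i_r$, and it has fewer than $m$ elements by \eqref{eq:level}. Hence $i_1,\ldots,i_r$ are among the $m$ indices of $U$ with the largest values of $\psi_i(\bar w)$, ties being broken by index.

Write $(a)_r=a(a-1)\cdots(a-r+1)$. Each possible triple $(I,\{i_1,\ldots,i_r\},(i_{r+1},\ldots,i_{2r}))$ has probability $[\,|\mathcal A_m|\binom mr(m-r)_r]^{-1}$. A successful triple is specified by $U$, an ordered $r$-tuple outside $U$, and an $r$-subset of the $m$ indices just described. There are at most $\binom{n+j}{j-r}(j-r)_r\binom mr$ such choices. Therefore
\[
\frac{|\mathcal A_m|}{\binom{n+j}j}\le2\,\frac{\binom{n+j}{j-r}}{\binom{n+j}j}\,\frac{(j-r)_r}{(m-r)_r}\le2\Big(\frac jn\Big)^r\Big(\frac{2j}m\Big)^r\le2\Big(\frac{j^{3/2}}{2n\sqrt r}\Big)^r.
\]
Summing over $m$ proves the lemma.
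\end{proof}

\subsection{The matching upper bound}
\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:tail}(a)}]
Lemma~\ref{lem:basic} gives $\Ex_n\le\sigma$, so we may assume that $n$ exceeds a large universal constant. Put $\rho=8\sigma\sqrt{p/n}$. By \eqref{eq:noise-tail}, $\|\bar\zeta_n\|\le\rho$ outside an event of probability $e^{-2p}$, and then $\Ex_n\le\rho$. Since $2e^{-2p}\le e^{-p}$, it remains to show the following: if $A=\{\|\bar\zeta_n\|\le\rho,\ \Ex_n>t\}$ has probability at least $e^{-2p}$, then
\begin{equation}\label{eq:goal}
t\lesssim\rho^2+\frac1n\sqrt{1+\frac p{\log n}}.
\end{equation}

\paragraph{Conditioning on the bad event.}
Let $k=\lceil n^{3/5}p^{2/5}\rceil$, and let $\Qq$ be the law of $(Z_1,\ldots,Z_{n+4k})$ conditioned on $A$. Then $\Qq\le e^{2p}\Pp$. Under $\Qq$, the last $4k$ observations still have law $\mathrm P^{4k}$ and are independent of the first $n$. Lemma~\ref{lem:recovery}, applied under $\Qq$ with $r=2k$, gives $V_{2k}\le8k/n^2$. Hence there is $j$ with
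\begin{equation}\label{eq:j}
k<j\le2k\le n/4,\qquad V_j-V_{j-1}\le8/n^2,\qquad V_j\le8j/n^2.
\end{equation}
Under $\Qq$, the minimizer $\hw_n$ lies in the closed convex set $\{w\in\W:\|w-w^\star\|\le\rho\}$. We may therefore fix a $\mathcal G_j$-measurable version $\bar w$ of $\bar w_j$ that always lies in this set.

Let $I=\{n+1,\ldots,n+j\}$ and $M=\E_\Qq\Ex_n\ge t$. Average the identity
\[
\phi(\hw_n,Z_i)=\phi(\bar w,Z_i)+B(\hw_n,\bar w,Z_i)+\ip{g(\bar w,Z_i)-\zeta(Z_i)}{\hw_n-\bar w}
\]
over $i\in I$ and under $\Qq$. This gives $M=M_1+M_2+M_3$, with the terms in the displayed order. Exchanging observations and conditioning on $\mathcal G_{j-1}$, as in Lemma~\ref{lem:recovery}, gives $M_3\le2\sqrt{V_j-V_{j-1}}\le6/n$.

For the other two terms we use the following fact. Under $\Pp$ and given $\mathcal G_j$, the point $\bar w$ is fixed, and the observations indexed by $I$ form a uniformly chosen $j$-subset of the first $n+j$.

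\paragraph{The term $M_1$.}
We have $0\le\phi(\bar w,z)\le2\rho$. Let $\bar\phi$ be the average of $\phi(\bar w,Z_i)$ over $i\le n+j$. Exponential moments of a sum sampled without replacement are at most those for sampling with replacement \citep[Theorem~4]{hoeffding1963}. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E_\Pp\exp\Big(\frac1{2\rho}\Big[\sum_{i\in I}\phi(\bar w,Z_i)-2j\bar\phi\Big]\Big)\le1.
\]
Using $\Qq\le e^{2p}\Pp$ and Jensen's inequality, we obtain $M_1\le2\E_\Qq\bar\phi+4\rho p/j$. The convex function $\sum_{i\le n+j}\phi(\cdot,Z_i)$ is $\mathcal G_j$-measurable. Conditional Jensen's inequality and Lemma~\ref{lem:basic} thus give
\[
\E_\Qq\bar\phi\le\frac1{n+j}\,\E_\Qq\sum_{i\le n+j}\phi(\hw_n,Z_i)\le\frac{\rho^2}2+\frac jnM.
\]
Since $j\le n/4$ and $p/j\le(p/n)^{3/5}$, it follows that $M_1\le M/2+3\rho^2+2(p/n)^{6/5}$.

\paragraph{The term $M_2$.}
Take $\psi_i=B(\cdot,\bar w,Z_i)$, so that $\max_i\psi_i(\hw_n)\le2\|\hw_n-\bar w\|$. Let $r^*$ be the least $r\ge1$ for which \eqref{eq:bad} fails; it always fails at $r=j$. By \eqref{eq:recovery}, \eqref{eq:j} and Cauchy--Schwarz,
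\[
M_2\le\frac1j\E_\Qq\sum_{i\le n}\psi_i(\hw_n)+\E_\Qq\Big[\sqrt{r^*}\Big(\frac{12}n+\frac{8\|\hw_n-\bar w\|}{\sqrt j}\Big)\Big]\le\frac{3+35\sqrt{\E_\Qq r^*}}n.
\]
For $r\ge p/\log n$ and large $n$, the bounds $j\le4n^{3/5}p^{2/5}$ and $p\le n^{1/4}$ give
\[
\frac{j^{3/2}}{2n\sqrt r}\le4\Big(\frac pn\Big)^{1/10}\sqrt{\log n}\le n^{-1/20}.
\]
For these $r$, Lemma~\ref{lem:counting} yields $\Qq\{r^*>r\}\le e^{2p}n^{1-r/20}$. This bound is at most $1$ at $r=\lceil20+40p/\log n\rceil$ and decreases geometrically thereafter. Hence $\E_\Qq r^*\lesssim1+p/\log n$.

Combining the three estimates and absorbing $M/2$ gives
\[
M\lesssim\rho^2+\Big(\frac pn\Big)^{6/5}+\frac1n\sqrt{1+\frac p{\log n}}.
\]
The middle term is at most the last, because $p^{7/10}\sqrt{\log n}\le n^{1/5}$ for large $n$. This proves \eqref{eq:goal}.
\end{proof}

\phantomsection
\end{document}
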